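# Sample Size Thresholds for Score-Based Discovery of Latent Variable Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based methods rank latent variable causal structures by a maximized Gaussian likelihood. With fewer samples than measured variables this likelihood may be unbounded, and the structure then wins under any penalty. We determine exactly when this happens. Let each latent variable link one pair of vertices chosen among itself and its children. The score is almost surely finite if and only if the sample size is at least the largest number of measured variables that such links can connect. The formula extends to cycles and measured causes, and contains the known thresholds for factor analysis and path diagrams. For 1-factor models, the threshold is NP-hard to compute, and on sparse random latent structures it becomes linear once the average degree exceeds one. Two algebraically equivalent structures on $m$ variables can have thresholds $2$ and $m$. From twice the threshold onward, overfitting is bounded by the degrees of freedom times a logarithm, without any bound on the parameters.

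## 1. Introduction

Questionnaires and imaging studies often record many noisy indicators of hidden quantities on rather few subjects. The causal relations of interest are those among the hidden quantities. Constraint-based methods recover them from tetrad and rank tests (Silva et al., 2003; Huang et al., 2022). Ng et al. (2024) showed that they can also be recovered by optimizing a score, and Dong et al. (2026) developed a greedy search.

The guarantees of Ng et al. are asymptotic, while their largest empirical gains occur at small sample sizes. This suggests a question: *how many samples does a latent structure need in order to have a finite score?* Having as many samples as measured variables is always enough, and this covers their experiments. With fewer, a single candidate of score $-\infty$ decides the search.

The least sample size at which a likelihood is almost surely bounded is called the maximum likelihood threshold. It has been studied extensively for undirected graphical models (Buhl, 1993; Uhler, 2012; see Bernstein, 2026). It is $k+1$ for unrestricted factor analysis with $k<m$ factors (Robertson & Symons, 2007), and two when the precision matrix is an M-matrix (Slawski & Hein, 2015). The closest work is that of Drton et al. (2019), who found the threshold of every path diagram. Path diagrams represent confounding by free error covariances, and so discard the latent structure. One latent variable with $m$ indicators has threshold two, whereas its path diagram has threshold $m$. We know of no earlier formula for arbitrary causally related latent variables.

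**Contributions.**

- We give a graphical formula for the threshold of every linear Gaussian structure with latent variables (Theorem 1), and a finite-sample bound on overfitting above it (Theorem 2).
- For 1-factor models, we show that sparsity does not keep the threshold small (Theorem 3) and that the threshold is NP-hard to compute (Theorem 4).
- For tree-shaped hierarchies we give a simple recursion (Proposition 3). We also show that algebraically equivalent structures can have thresholds $2$ and $m$ (Theorem 5).

**Notations.** We write $\mathrm{Pa}$ and $\mathrm{Ch}$ for parents and children, and $\mathrm{Fa}(R)=R\cup\mathrm{Pa}(R)$ for a vertex set $R$. The number of edges of $\mathcal G$ is $|\mathcal G|$. Submatrices are written $F_{A,B}$, with a colon for all rows or columns. The support of a vector is the set of its nonzero coordinates.

## 2. Latent Variable Causal Models

### 2.1. Preliminaries and Problem Setting

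Let $\mathcal G$ be a directed graph without self-loops on $V=X\cup L$, with $m\ge1$ measured vertices $X$ and $n$ latent vertices $L$. Call $F\in\mathbb R^{V\times V}$ *admissible* if it is invertible, its diagonal entries are nonzero, and $F_{vu}=0$ unless $u=v$ or $u\to v$. The variables $Z$ solve $FZ=E$ with $E\sim N(0,I)$. Thus row $v$ is the structural equation of $v$, divided by the standard deviation of its noise. The distribution set is

$$\mathcal M(\mathcal G)=\{(F^{-1}F^{-\top})_{X,X}: F\text{ admissible}\},$$

and its dimension $\dim(\mathcal G)$ is the degrees of freedom.

The class $\mathbb G^m$ of Ng et al. consists of the acyclic graphs in which measured vertices have no children. There, $\mathcal M(\mathcal G)$ is their distribution set. Section 3 needs neither restriction. We assume throughout that each latent vertex has a directed path to $X$. Other latent vertices can be deleted without changing $\mathcal M(\mathcal G)$.

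### 2.2. Formulation of Scoring Function

Let $Y\in\mathbb R^{m\times T}$ hold $T\ge1$ samples with known mean zero, and let $S=YY^\top/T$. Define

$$\mathcal L(\Sigma)=\frac T2\left(\operatorname{tr}(S\Sigma^{-1})+\log\det\Sigma\right),$$

$$\operatorname{score}_{\rm BIC}(\mathcal G,Y)=\inf_{\Sigma\in\mathcal M(\mathcal G)}\mathcal L(\Sigma)+\frac{\log T}{2}\dim(\mathcal G).$$

The data are in *general position* if any $\min(m,T)$ rows of $Y$ are linearly independent. This holds almost surely for independent samples from any density, whether or not the model is correct.

## 3. Finiteness of the Score for General Structures

### 3.1. Linkings

**Definition 1 (Linking).** In a *linking*, each latent vertex $h$ chooses at most one pair of distinct vertices from $\{h\}\cup\mathrm{Ch}(h)$. The pair is an undirected *link* with label $h$. A nonempty set $R\subseteq V$ is *linked* if, in some linking, the links inside $R$ connect $R$. Define

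$$\tau(\mathcal G)=\max\{|\mathrm{Fa}(R)\cap X| : R\text{ linked}\}.$$

For $\mathcal G\in\mathbb G^m$, this is the largest number of measured variables in a linked set.

A link with label $h$ records that $h$ is eliminated between two structural equations in which it occurs.

**Example 1.** Take $L_1\to L_2\leftarrow L_3\to L_4\leftarrow L_5$, and let $X_j$ be a child of $L_j$. Let $L_1,\dots,L_5$ choose, respectively,

$$\{X_1,L_2\},\quad\{L_2,X_2\},\quad\{L_2,L_4\},\quad\{L_4,X_4\},\quad\{L_4,X_5\}.$$

These links connect six vertices, four of them measured. As the six noise variances tend to zero, eliminating the five latent variables leaves an exact linear relation among $X_1,X_2,X_4,X_5$. Three samples always satisfy such a relation, and the likelihood diverges.

### 3.2. The Exact Threshold

Marginal precision matrices are usually dense. The key fact is that they are nevertheless sums of sparse positive semidefinite matrices.

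**Proposition 1 (Sparse decomposition).** *For every $\Sigma\in\mathcal M(\mathcal G)$, we have $\Sigma^{-1}=\sum_j z_jz_j^\top$, where each $z_j$ has at most $\tau(\mathcal G)$ nonzero entries.*

In the terminology of Boman et al. (2005), $\Sigma^{-1}$ has *factor width* at most $\tau(\mathcal G)$. The proof is in Appendix B.1. It yields one direction of our main result, which is proved in Appendix B.2.

**Theorem 1 (Threshold).** *For every structure $\mathcal G$ and all data in general position,*

$$\operatorname{score}_{\rm BIC}(\mathcal G,Y)>-\infty\quad\Longleftrightarrow\quad T\ge\tau(\mathcal G).$$

Appendix A derives the thresholds for factor analysis and path diagrams as special cases.

### 3.3. Overfitting above the Threshold

A finite score could still be far too favorable. We show that twice the threshold is enough to prevent this. Let the samples be independent $N(0,\Sigma^*)$ for an arbitrary $\Sigma^*\succ0$. Writing $p_\Sigma$ for the $N(0,\Sigma)$ density, define the log-likelihood ratio and the Bhattacharyya distance by

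$$\Delta(\Sigma)=\mathcal L(\Sigma^*)-\mathcal L(\Sigma),\qquad b(\Sigma)=-\log\int\sqrt{p_\Sigma\, p_{\Sigma^*}}.$$

**Theorem 2 (Overfitting).** *There is an absolute constant $C$ with the following property. For $T\ge2$ there is an event $\mathcal E$ of probability at least $1-2e^{-T}$ that does not depend on $\mathcal G$. For each $\mathcal G$ with $\tau(\mathcal G)\le T/2$ and each $x>0$, on $\mathcal E$ and outside an event of probability at most $2e^{-x}$, every $\Sigma\in\mathcal M(\mathcal G)$ satisfies*

$$\max\left\{\Delta(\Sigma),\ \tfrac12\Delta(\Sigma)+T\,b(\Sigma)\right\}\le C\dim(\mathcal G)\log((m+n)T)+x.$$

The proof is in Appendix B.3. The bound allows $T<m$ and requires no identifiability, compactness or eigenvalue condition. It complements large-sample results on BIC in factor models (Nguyen & Hirose, 2026).

## 4. Linear 1-Factor Latent Variable Models

Following Silva et al. (2003) and Ng et al., call $\mathcal G\in\mathbb G^m$ a *1-factor structure* if every measured variable has exactly one parent and every latent variable has at least three measured children. Ng et al. show that then $\dim(\mathcal G)=|\mathcal G|+m$. Let $\mathcal G_L$ be the subgraph on $L$. Proofs for this section are in Appendices B.4–B.7.

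### 4.1. Threshold and Sparsity

**Proposition 2 (1-factor threshold).** *For a 1-factor structure,*

$$\tau(\mathcal G)=\max\Big\{2,\ 1+\max_R|\mathrm{Pa}(R)\setminus R|\Big\},$$

*where $R$ ranges over the linked subsets of $L$. If the skeleton of $\mathcal G_L$ contains a path with $q$ colliders, then $\tau(\mathcal G)\ge q+2$.*

The formula is at most $\max(2,n)$, with equality for a complete latent DAG. Hence all candidates in the exact 1-factor search of Ng et al. have finite scores precisely when $T\ge\max(2,\lfloor m/3\rfloor)$.

Without latent variables, the threshold is one plus the maximum in-degree, so bounding the in-degree solves the problem. Here it does not. A directed latent chain has threshold two. Alternating its arrows keeps the skeleton and the degrees of freedom, but can raise the threshold above $n/2$. Such growth is typical.

**Theorem 3 (Random structures).** *Fix $c>0$. Join each pair of $n$ latent variables independently with probability $c/n$, orient the edges by an independent uniform ordering, and give each latent variable three measured children. With probability tending to one, $\tau(\mathcal G)=O(\log n)$ if $c<1$, and $\tau(\mathcal G)=\Theta(n)$ if $c>1$.*

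If these latent variables were measured directly, the threshold would be $O(\log n)$ for every $c$.

### 4.2. Computational Complexity

The threshold of a path diagram can be read off its bidirected components. For 1-factor structures no efficient rule exists unless P = NP.

**Theorem 4 (Hardness).** *Given $\mathcal G$ and $T$, deciding whether $\tau(\mathcal G)>T$ is NP-complete, even for 1-factor structures with in-degree at most two. For these structures, deciding whether the BIC score of given integer data is $-\infty$ is NP-hard.*

### 4.3. Restricted Search

No finite penalty can control a candidate with $\tau(\mathcal G)>T$. After restricting to $\tau(\mathcal G)\le T/2$, a penalty of BIC type suffices for estimating the distribution.

**Corollary 1 (Risk bound).** *Let $\operatorname{pen}(\mathcal G)=C'\dim(\mathcal G)\log(mT)$, for a sufficiently large absolute constant $C'$. Let $(\hat{\mathcal G},\hat\Sigma)$ minimize $\mathcal L(\Sigma)+\operatorname{pen}(\mathcal G)$ to within $1$, over 1-factor structures with $\tau(\mathcal G)\le T/2$ and $\Sigma\in\mathcal M(\mathcal G)$. If $\Sigma^*\in\mathcal M(\mathcal G^*)$ for one such structure $\mathcal G^*$, then with probability at least $1-2e^{-T}-2e^{-x}$,*

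$$b(\hat\Sigma)\le\frac{\operatorname{pen}(\mathcal G^*)+1+2x}{2T}.$$

For bounded in-degree and $x\le m$, the error per measured variable is $O(\log(mT)/T)$.

## 5. Linear Latent Hierarchical Structures

### 5.1. Threshold of Tree-Shaped Hierarchies

Consider a rooted tree whose leaves are the measured variables and whose internal nodes $u$ are disjoint sets of $k_u\ge1$ latent variables. These sets play the role of the atomic covers of Huang et al. (2022). Each variable in $u$ points to every variable in every child of $u$, and there are no other edges.

**Proposition 3 (Hierarchical threshold).** *Set $f=1$ at the leaves. At an internal node $u$, let $f(u)$ and $g(u)$ be the sums of the $k_u$ and the $k_u+1$ largest values of $f$ among its children, taking all values if there are fewer. Then $\tau(\mathcal G)=\max_u g(u)$.*

The proof is in Appendix B.8. For example, take a chain of $r$ covers with six measured children each. Its threshold is $2$ if the covers have size one, and $r+2$ if they have size two.

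### 5.2. Algebraic Equivalence

Two structures are *algebraically equivalent* if the same polynomials vanish on their distribution sets. They then have the same degrees of freedom. This is the equivalence up to which the general score of Ng et al. identifies the truth. Markov equivalent structures share a distribution set, and hence a threshold. Algebraically equivalent structures need not.

**Theorem 5 (Equivalent structures with different thresholds).** *Let $\mathcal G_1$ be a rooted tree with $m\ge2$ measured leaves, in which every internal vertex is latent and has two children. Obtain $\mathcal G_2$ by adding a new latent common parent to each pair of siblings. Then $\mathcal G_1$ and $\mathcal G_2$ are algebraically equivalent, but $\tau(\mathcal G_1)=2$ and $\tau(\mathcal G_2)=m$.*

The proof is in Appendix B.9. Thus it is the inequality constraints of a binary latent tree that keep its score finite when $T<m$.

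## 6. Conclusion and Discussion

The sample size needed to score a latent structure is a connectivity parameter of its graph. Neither the degrees of freedom, the in-degrees, nor the equality constraints determine it. Below this number the score is $-\infty$, and from twice this number onward the degrees of freedom control overfitting. Our results concern the global optimum over unrestricted parameters. Corollary 1 bounds the error in the distribution and does not assert recovery of the graph. We leave open whether $\dim(\mathcal G)=O(m\,\tau(\mathcal G))$ for every structure.

# Supplementary Material

## A. Further Discussions

**Factor analysis.** With $k$ latent variables there are at most $k$ links, so a linked set has at most $k+1$ vertices. If all loadings are free, any $k+1$ measured variables can be linked. Hence $\tau=\min(m,k+1)$.

**Path diagrams.** Drton et al. (2019) proved that the zero-mean threshold of a mixed graph is $\max_D|\mathrm{Fa}(D)|$, where $D$ ranges over its bidirected components. To recover this, replace the bidirected edges in two ways:

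- In $\mathcal G^-$, give the endpoints of each bidirected edge their own parentless latent parent.
- In $\mathcal G^+$, give each component $D$ a set of $|D|$ parentless latent parents, each pointing to all of $D$.

The model of the mixed graph contains $\mathcal M(\mathcal G^-)$. It is contained in $\mathcal M(\mathcal G^+)$, because every positive definite block has the form $\varepsilon I+BB^\top$ with $\varepsilon>0$. In both graphs each $D$ is linked, and the measured part of any linked set lies in one $D$. Theorem 1 therefore gives the same threshold $\max_D|\mathrm{Fa}(D)|$ on both sides.

## B. Proofs

For admissible $F$, let

$$N=\{y\in\mathbb R^V: y^\top F_{:,L}=0\}.$$

This space has dimension $m$. Its elements are the combinations of structural equations in which all latent variables cancel. Call a nonzero $y\in N$ *elementary* if every vector of $N$ supported within $\operatorname{supp}(y)$ is a multiple of $y$.

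### B.1. Proof of Proposition 1

The first lemma is a form of the classical determinantal expansion of a projection (see Maurer, 1976). The second is closely related to the selection of pairs from hyperedges by Lovász (1970) and Lorea (1975).

**Lemma 1.** *The orthogonal projection $\Pi$ onto $N$ is a sum of matrices $yy^\top$ with $y$ elementary.*

*Proof.* Let the columns of $U$ be an orthonormal basis of $N$. For $J\subseteq V$ with $|J|=m-1$, let $c_J\in\mathbb R^m$ be the vector of signed maximal minors of $U_{J,:}$, so that $U_{J,:}c_J=0$. The Cauchy–Binet formula gives

$$I=\operatorname{adj}(U^\top U)=\sum_J c_Jc_J^\top.$$

Hence $\Pi=UU^\top=\sum_J(Uc_J)(Uc_J)^\top$. If $c_J\ne0$, then $U_{J,:}$ has rank $m-1$. The vectors of $N$ that vanish on $J$ are then the multiples of $Uc_J$, so $Uc_J$ is elementary. ∎

**Lemma 2.** *The support $R$ of an elementary vector $y$ is linked.*

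*Proof.* The left kernel of $\operatorname{diag}(y_R)F_{R,L}$ is spanned by the all-ones vector. Its columns therefore span $\mathbf 1^\perp\subseteq\mathbb R^R$. Choose a basis among them.

The column indexed by $h$ sums to zero and is supported on $(\{h\}\cup\mathrm{Ch}(h))\cap R$. It is thus a combination of differences $e_u-e_v$ with $u,v$ in that set. At least one of these differences lies outside the span of the other basis vectors and can replace the column.

Make this replacement for each basis column in turn. We obtain pairs with distinct labels whose differences span $\mathbf 1^\perp$. These pairs connect $R$. ∎

*Proof of Proposition 1.* The joint precision matrix is $F^\top F$. Taking the Schur complement of its latent block gives

$$\Sigma^{-1}=F_{:,X}^\top\,\Pi\,F_{:,X}.$$

By Lemma 1, this is a sum of terms $zz^\top$ with $z=F_{:,X}^\top y$ and $y$ elementary. The support of $z$ lies in $\mathrm{Fa}(\operatorname{supp}y)\cap X$, which has at most $\tau(\mathcal G)$ elements by Lemma 2. ∎

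### B.2. Proof of Theorem 1

A linked set need not be the support of an elementary vector. It may contain a latent vertex that labels no link, and that variable cannot be removed from its own equation. The next lemma repairs this. A *link tree* is a tree formed by links with distinct labels.

**Lemma 3.** *Every linked set is contained in the vertex set $R$ of a link tree in which every vertex of $R\cap L$ occurs as a label.*

*Proof.* For each latent $h$, choose a child $c(h)$ on a shortest directed path to $X$. Call the link $\{h,c(h)\}$ with label $h$ *descending*. The descending links contain no cycle, even of length two. Indeed, a vertex of the cycle farthest from $X$ would have to label both of its incident links.

Among the link trees containing the given set, choose one with the most descending links. Suppose that a latent vertex $h$ of this tree is not a label, and add the descending link of $h$. If $c(h)$ is a new vertex, we again have a link tree. Otherwise we create a cycle, from which we delete a non-descending link. In both cases the number of descending links increases, a contradiction. ∎

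**Lemma 4.** *For $R$ as in Lemma 3, there are an admissible $F$ and an elementary $y$ with support $R$ such that $z=F_{:,X}^\top y$ has support $\mathrm{Fa}(R)\cap X$.*

*Proof.* Let $H$ be the set of labels, so $|H|=|R|-1$. For $h\in L\setminus H$, set the off-diagonal entries of column $h$ to zero. Since $h\notin R$, this column vanishes on $R$. Treat all remaining permitted entries of $F$ as independent indeterminates.

Set $y_r=\pm\det F_{R\setminus\{r\},H}$ for $r\in R$, with alternating signs, and $y=0$ outside $R$. Then $y^\top F_{:,L}=0$.

Each $y_r$ with $r\in R$ is a nonzero polynomial. To see this, root the tree at $r$ and match every other vertex to the label of its link toward $r$. This matching gives a monomial of the determinant.

For $i\in\mathrm{Fa}(R)\cap X$, the polynomial $z_i=\sum_{v\in R}y_vF_{vi}$ is also nonzero, because $y$ does not involve column $i$. Finally, $\det F$ and the diagonal entries are nonzero polynomials. Choose real values at which none of these polynomials vanishes. Then $F$ is admissible and $F_{R,L}$ has rank $|R|-1$, so $y$ is elementary. ∎

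*Proof of Theorem 1.* Write $\tau=\tau(\mathcal G)$.

Suppose $T\ge\tau$. By general position, there is $\lambda>0$ such that every $\tau\times\tau$ principal submatrix of $S$ is at least $\lambda I$. For $K=\Sigma^{-1}$, Proposition 1 gives $\operatorname{tr}(SK)\ge\lambda\operatorname{tr}K$. With $\kappa_i$ the eigenvalues of $K$,

$$\frac2T\mathcal L(\Sigma)\ge\sum_{i=1}^m(\lambda\kappa_i-\log\kappa_i)\ge m(1+\log\lambda).$$

Suppose $T<\tau$. Lemmas 3 and 4 give $R,F,y,z$ such that $A=\operatorname{supp}z$ has $\tau$ elements. Every row of $Y_{A,:}$ is a combination of the others, so no coordinate vanishes identically on its left kernel. Hence there is $w$ with support exactly $A$ and $w^\top Y=0$. Multiply column $i$ of $F$ by $w_i/z_i$ for each $i\in A$. This preserves admissibility and $N$, and we now have $z^\top Y=0$.

Let $W=(F^{-1})_{X,:}$. Multiplying the rows of $F$ in $R$ by $t>0$ gives the covariance matrix

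$$\Sigma_t=\Sigma_\infty+t^{-2}W_{:,R}W_{:,R}^\top\in\mathcal M(\mathcal G),\qquad \Sigma_\infty=W_{:,V\setminus R}W_{:,V\setminus R}^\top.$$

The map $a\mapsto W^\top a$ is a bijection from $\mathbb R^X$ to $N$, with inverse $F_{:,X}^\top$. A vector $a$ lies in $\ker\Sigma_\infty$ exactly when $W^\top a$ is supported within $R$. Since $y$ is elementary, $\ker\Sigma_\infty$ is the line spanned by $z$.

The columns of $Y$ thus lie in the range of $\Sigma_\infty$. So $S\preceq\mu\Sigma_\infty\preceq\mu\Sigma_t$ for some $\mu$ independent of $t$, and $\operatorname{tr}(S\Sigma_t^{-1})\le\mu m$. Meanwhile $\det\Sigma_t\to0$ as $t\to\infty$. Hence $\mathcal L(\Sigma_t)\to-\infty$. ∎

### B.3. Proof of Theorem 2

We use Proposition 1 to confine the relevant precision matrices to a bounded set, and then cover that set. Covering bounds for varieties are standard (see Zhang & Kileel, 2023), and the use of the Bhattacharyya distance follows the approach of Barron & Cover (1991).

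We need the following classical volume bounds (Chirka, 1989). If $\mathcal U$ is an irreducible complex affine variety of dimension $d$, and $B(p,s)$ is a ball centered at $p\in\mathcal U$, then

$$\frac{\pi^d}{d!}s^{2d}\le\operatorname{vol}_{2d}(\mathcal U\cap B(p,s))\le\deg(\mathcal U)\,\frac{\pi^d}{d!}s^{2d}.\tag{1}$$

**Lemma 5.** *The complex Zariski closure $\mathcal U$ of $\{\Sigma^{-1}:\Sigma\in\mathcal M(\mathcal G)\}$ is irreducible, has dimension $d=\dim(\mathcal G)$, and has degree at most $(2n+2)^d$.*

*Proof.* Let $P=F^\top F$ and $\Psi(F)=\det(P_{L,L})\,\Sigma^{-1}$. By the Schur complement formula, the entries of $\Psi$ are minors of $P$ of order $n+1$. They are therefore homogeneous polynomials of degree $2n+2$ in $F$.

Rescaling $F$ shows that $\Psi$ maps the admissible matrices onto the set of precision matrices. So $\mathcal U$ is the closure of a polynomial image of a linear space, and is irreducible. Its dimension is $d$ because inversion preserves dimension.

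A generic affine subspace of codimension $d$ meets $\mathcal U$ in $\deg(\mathcal U)$ points, all in the complex image of $\Psi$. Its preimage thus has at least that many irreducible components. The preimage is defined by $d$ equations of degree at most $2n+2$, so Bézout's inequality gives the bound. ∎

*Proof of Theorem 2.* Put $\tilde S=\Sigma^{*-1/2}S\,\Sigma^{*-1/2}$ and $\tilde K=\Sigma^{*1/2}\Sigma^{-1}\Sigma^{*1/2}$. For $Q\succ0$, define

$$\Lambda(Q)=\frac T2\left(\operatorname{tr}(\tilde S(I-Q))+\log\det Q\right).$$

This is a log-likelihood ratio against the true distribution, so $\mathbb E\,e^{\Lambda(Q)}=1$ for fixed $Q$. Gaussian integration gives $b(\Sigma)=\frac12\log\det\frac{I+\tilde K}{2}-\frac14\log\det\tilde K$. Consequently,

$$\Delta(\Sigma)=\Lambda(\tilde K),\qquad \tfrac12\Delta(\Sigma)+T\,b(\Sigma)=\Lambda\big((I+\tilde K)/2\big).$$

It suffices to bound $\Lambda(Q)$ for $Q=(1-\alpha)I+\alpha\tilde K$ with $\alpha\in\{1/2,1\}$.

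*Step 1: the event $\mathcal E$.* Let $k=\min(m,\lfloor T/2\rfloor)$ and $r=T-k+1$, so that $r\ge T/2\ge k$. For a set $A$ of $k$ measured variables, the matrix

$$M_A=T(\Sigma^*_{A,A})^{-1/2}S_{A,A}(\Sigma^*_{A,A})^{-1/2}$$

is standard Wishart. Each $1/(M_A^{-1})_{jj}$ therefore has law $\chi^2_r$.

There are at most $m^k$ pairs $(A,j)$, and $\Pr(\chi^2_r\le ru)\le(eu)^{r/2}$ for $0<u<1$. Take $u=e^{-5}m^{-2}$. With probability at least $1-m^{k-r}e^{-2r}\ge1-e^{-T}$, all these variables exceed $ru$. Then $\lambda_{\min}(M_A)\ge1/\operatorname{tr}M_A^{-1}\ge ru/k$, and so

$$S_{A,A}\succeq\eta\,\Sigma^*_{A,A}\quad\text{whenever }|A|\le k,\qquad\eta=(2e^5m^3)^{-1}.\tag{2}$$

Also $T\operatorname{tr}\tilde S\sim\chi^2_{mT}$, so the Chernoff bound gives $\operatorname{tr}\tilde S\le5m$ with probability at least $1-e^{-T}$. Let $\mathcal E$ be the event that this inequality and (2) both hold.

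*Step 2: confinement.* On $\mathcal E$, Proposition 1 and (2) give $\operatorname{tr}(\tilde S\tilde K)\ge\eta\operatorname{tr}\tilde K$. Hence $\operatorname{tr}(\tilde SQ)\ge\eta\operatorname{tr}Q-m$. We may assume $\Lambda(Q)\ge0$. Using $\log q\le\eta q/2+\log(2/\eta)$ for each eigenvalue of $Q$,

$$\eta\operatorname{tr}Q-m\le5m+\log\det Q\le5m+\frac\eta2\operatorname{tr}Q+m\log\frac2\eta.$$

Thus $\operatorname{tr}Q\le\rho$, where $\rho=(2m/\eta)(6+\log(2/\eta))=O(m^5)$.

*Step 3: covering.* Fix $\alpha$ and let $\varepsilon=1/(mT)$. Among the matrices $Q$ arising from $\mathcal M(\mathcal G)$ with $\operatorname{tr}Q\le\rho$, choose a maximal $\varepsilon$-separated set $Q_1,\dots,Q_\nu$ in Frobenius norm. This set does not depend on the data.

It lies on an invertible affine image of $\mathcal U$, which has the same dimension and degree. The open balls $B(Q_j,\varepsilon/2)$ are disjoint and lie in $B(Q_1,2\rho+\varepsilon/2)$. By (1) and Lemma 5,

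$$\nu\le(2n+2)^d(1+4\rho/\varepsilon)^{2d}.$$

Each relevant $Q$ is within $\varepsilon$ of some $Q_j$, so $Q\preceq Q_j+\varepsilon I\preceq Q+2\varepsilon I$. On $\mathcal E$ this gives

$$\Lambda(Q)\le\Lambda(Q_j+\varepsilon I)+T\varepsilon\operatorname{tr}\tilde S\le\Lambda(Q_j+\varepsilon I)+5.$$

By Markov's inequality, $\max_j\Lambda(Q_j+\varepsilon I)\le\log\nu+x$ except with probability at most $e^{-x}$. Finally, $\log\nu+5\le Cd\log((m+n)T)$. A union bound over the two values of $\alpha$ completes the proof. ∎

### B.4. Proof of Proposition 2

Two measured siblings can be linked, so $\tau\ge2$.

Let $R\subseteq L$ be linked. A link tree on $R$ uses $|R|-1$ labels, all in $\mathrm{Fa}(R)$. This leaves $1+|\mathrm{Pa}(R)\setminus R|$ unused members of $\mathrm{Fa}(R)$. Each of them can link one of its own measured children to a vertex of $R$. This proves the lower bound.

Conversely, a measured vertex can lie only on the link of its unique parent. In a link tree with at least three measured vertices, these are therefore leaves attached to a nonempty linked set $R\subseteq L$. They use distinct labels in $\mathrm{Fa}(R)$, different from the $|R|-1$ labels used inside $R$. This proves the upper bound.

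Now take a latent path with $q\ge1$ colliders. Counting in-degrees along the path shows that exactly $q+1$ of its vertices have no incoming path edge. Call them sources, and let $R$ consist of the other vertices.

Each vertex of $R$ has at most one outgoing path edge, and chooses it as its link. Each interior source links its two neighbors on the path. These links connect $R$, and all $q+1$ sources lie in $\mathrm{Pa}(R)\setminus R$. ∎

### B.5. Proof of Theorem 3

By Proposition 2, $\tau$ is at most the larger of two and the size of the largest component of the latent skeleton. For $c<1$, that size is $O(\log n)$ with probability tending to one (Erdős & Rényi, 1960).

For $c>1$, there is $a>0$ such that the skeleton contains a path with at least $an$ vertices with probability tending to one (Ajtai et al., 1981). Choose this path before drawing the ordering, and split it into disjoint consecutive triples. The middle vertex of each triple is a collider with probability $1/3$, independently across triples. With probability tending to one there are at least $an/10$ colliders, and Proposition 2 applies. ∎

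### B.6. Proof of Theorem 4

A linking certifies $\tau>T$, so the problem is in NP.

Let $\Gamma$ be a simple undirected graph with at least one edge, and let $\ell$ be the largest number of vertices on a path of $\Gamma$. Create a parentless latent variable for each vertex of $\Gamma$. Create a latent variable for each edge, with its two endpoints as parents. Give every latent variable three measured children. We claim that $\tau=\ell+1$.

A path of $\Gamma$ on $\ell$ vertices gives a latent path with $\ell-1$ colliders, so $\tau\ge\ell+1$.

Conversely, take a link tree on $R\subseteq L$. A vertex variable can lie only on its own link. Deleting the vertex variables therefore keeps the tree connected and does not decrease $|\mathrm{Pa}(R)\setminus R|$. If at most one edge variable remains, this quantity is at most $2\le\ell$.

Otherwise, note that an edge variable lies on at most two links inside $L$, labeled by its endpoints. So the tree is a path $e_1,\dots,e_s$ with distinct labels $v_1,\dots,v_{s-1}$. Its parents are the vertices of a walk $v_0,v_1,\dots,v_s$ in $\Gamma$ whose interior vertices are distinct. Dropping $v_0$ or $v_s$ where it repeats a vertex gives a path with the same vertex set. Hence $|\mathrm{Pa}(R)|\le\ell$, and Proposition 2 proves the claim.

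Let $T$ be the number of vertices of $\Gamma$. Then $\tau>T$ exactly when $\Gamma$ has a Hamiltonian path. The Vandermonde data $Y_{it}=i^{t-1}$ are in general position and have polynomial bit length, so Theorem 1 gives the second assertion. ∎

### B.7. Proof of Corollary 1

With latent variables named $L_1,\dots,L_n$, there are at most $m^{2j}$ 1-factor structures with $j$ edges. Each has dimension $j+m$, so $\sum_{\mathcal G}m^{-3\dim(\mathcal G)}\le1$.

Apply Theorem 2 to each candidate with $x+3\dim(\mathcal G)\log m$ in place of $x$, and take a union bound. Since $n\le m$, for large enough $C'$ we obtain, with the stated probability,

$$\tfrac12\Delta(\hat\Sigma)+T\,b(\hat\Sigma)\le\tfrac12\operatorname{pen}(\hat{\mathcal G})+x.$$

Near-optimality gives $\Delta(\hat\Sigma)\ge\operatorname{pen}(\hat{\mathcal G})-\operatorname{pen}(\mathcal G^*)-1$. Combining the two inequalities proves the claim. ∎

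### B.8. Proof of Proposition 3

We first show by induction that some variable of $u$ can be connected to $f(u)$ measured variables, using only labels in the subtree of $u$. At a leaf this is trivial. At an internal node, take such a representative in each of the best $k_u$ children, or in all children if there are fewer. One member of $u$ links itself to the first representative, and the other members link the representatives in a path.

Using all members of $u$ for links between representatives instead connects $g(u)$ measured variables. Hence $\tau\ge\max_u g(u)$.

Conversely, let $R$ be linked and contain at least two measured variables. For an internal node $u$, contract the subtree of each child to a point, and contract all remaining vertices to one further point. Only links labeled in $u$ can join different points. So $R$ meets at most $k_u+1$ child subtrees, and at most $k_u$ if it contains a vertex outside them.

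Let $u_0$ be the lowest common ancestor of $R\cap X$. The stronger bound holds at every internal node $u$ strictly below $u_0$. By induction, the subtree of such a node contains at most $f(u)$ elements of $R\cap X$. The weaker bound at $u_0$ now gives $|R\cap X|\le g(u_0)$. ∎

### B.9. Proof of Theorem 5

Proposition 3 gives $\tau(\mathcal G_1)=2$. In $\mathcal G_2$, let each internal tree vertex $v$, with children $a$ and $b$, choose $\{v,a\}$. Let the added parent of $a$ and $b$ choose $\{a,b\}$. These links connect the whole tree, so $\tau(\mathcal G_2)=m$.

In either model, let $\beta_a$ be the coefficient of the tree edge into $a$. Let $\pi_{ai}$ be the product of these coefficients along the path from $a$ to a leaf $i$, with $\pi_{ii}=1$. For $v$ with children $a,b$, put $\gamma_v=\operatorname{Cov}(Z_a,Z_b)$.

Take leaves $i$ and $j$ in the subtrees of $a$ and $b$, respectively. The residuals $Z_i-\pi_{ai}Z_a$ and $Z_j-\pi_{bj}Z_b$ depend on disjoint sets of noise terms, none of which affects $Z_a$ or $Z_b$. Hence

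$$\Sigma_{ij}=\pi_{ai}\,\gamma_v\,\pi_{bj}.$$

Both distribution sets thus lie in the image of one polynomial map $\varphi(\beta,\gamma,\delta)$, where $\delta$ is the diagonal of $\Sigma$.

For $\beta$ with no zero entry, define $s_v=\gamma_v/(\beta_a\beta_b)$ at internal vertices and $s_i=\delta_i$ at leaves. The tree $\mathcal G_1$ realizes $(\beta,\gamma,\delta)$, with variances $s$, whenever $s_{\rm root}>0$ and $s_a>\beta_a^2s_v$ on every edge $v\to a$. These conditions define a nonempty open set.

A polynomial vanishing on $\mathcal M(\mathcal G_1)$ therefore vanishes on the whole image of $\varphi$, and so on $\mathcal M(\mathcal G_2)$. The converse holds because $\mathcal M(\mathcal G_1)\subseteq\mathcal M(\mathcal G_2)$. ∎
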